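# CONFORMAL INVARIANCE, UP TO A LOGARITHM, OF THE MIN-MAX PROBLEM OF GMRES AND ARNOLDI'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal matrices with eigenvalues in a compact set $K$, the best bound on the GMRES residual at step $m$ is the value of a polynomial min-max problem on $K$. The same problem appears in the analysis of Arnoldi's method. We compare it with Widom's extremal problem, in which polynomials are replaced by functions analytic outside $K$ and whose value is a conformal invariant. For every compact $K$, every $m\ge1$ and every normalization point in the unbounded component of the complement of $K$, we prove that the two values differ by a factor of at most $C\log(1+\min\{m,\ell\})$. Here $\ell\le\infty$ is the number of components of $K$, and $C$ is an absolute constant. We also prove that this factor cannot be replaced by a constant independent of $K$ and $m$, even for finite unions of discs. The upper bound comes from a study of the Cauchy transform of the Karush-Kuhn-Tucker (KKT) multipliers of the associated convex program.

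**Key words.** Krylov subspaces, min-max problem, KKT optimality conditions, Chebyshev polynomials, Widom's extremal problem, conformal invariance.

## 1. Introduction.

This paper deals with the size of

$$E_m(K,a)=\inf\Big\{\max_{z\in K}|p(z)| \;:\; \deg p\le m,\ p(a)=1\Big\}, \tag{1.1}$$

where $K\subset\mathbb C$ is compact. When $K$ contains the spectrum of a normal matrix, $E_m(K,0)$ bounds the relative residual of GMRES. When $K$ contains all eigenvalues but one, (1.1) bounds the distance from the remaining eigenvector to the Krylov subspace.

The GMRES bound is attained, as shown by Greenbaum and Gurvits [9] and Joubert [10]; see also [11]. Bellalij, Saad and Sadok [2] explained this by identifying the optimality conditions of (1.1) with the KKT conditions of a convex program, and they suggested transferring results between the two formulations. These results characterize the optimum, but do not say how large it is.

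Potential theory gives the limit of $E_m^{1/m}$ in terms of the Green function [7]. At a given step this can be far from the truth, notably for spectra with many clusters. Widom [17] introduced a finer model, which allows all functions analytic outside $K$ with a pole of order at most $m$ at infinity. We denote its value by $H_m(K,a)$.

The two problems have mostly been compared for monic polynomials on a fixed set, as $m\to\infty$. The ratio of their values tends to 1 for finitely many smooth Jordan domains, and to 2 for finitely many real intervals [17]. The limit 2 extends to a class of real sets with infinitely many gaps [4], building on [5]. The limit for one analytic arc was found recently in [3]. Without smoothness, Andrievskii [1] obtained a bound $O(\log m)$ for finite unions of continua, with a constant depending on the set. Whether the ratio is bounded in that case is Open Problem 3.1 of [6], which for a single continuum goes back to Pommerenke [13].

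The purpose of the present work is to compare the two problems on all compact sets and at every step. For $a$ in the unbounded component of $\mathbb C\setminus K$, we prove

$$H_m(K,a)\le E_m(K,a)\le C\log\big(1+\min\{m,\ell\}\big)\,H_m(K,a), \tag{1.2}$$

where $\ell$ is the number of components of $K$ and $C$ is absolute. Thus the worst-case convergence curve is determined, up to a logarithm, by the conformal type of the complement of $K$, with $a$ and $\infty$ marked. For connected sets the factor is an absolute constant. The known results suggest that a constant might always suffice, and we show that this is false.

**1.1. Overview.** Section 2 reviews the convergence analysis and presents the two auxiliary problems. Section 3 contains the estimates that lead to (1.2). Section 4 constructs the examples. The main results are stated and proved in Section 5, and concluding remarks follow in Section 6.

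**1.2. Preliminaries and notations.** Let $\mathbb P_m$, $m\ge1$, be the space of polynomials of degree at most $m$. The set $K$ is compact and nonempty, $\Omega$ is the unbounded component of $\mathbb C\setminus K$, and $a\in\Omega$. We write $dA$ for area measure. The letters $C,C_1,C_2$ denote absolute constants, and $C$ may change from line to line. Exact arithmetic is assumed.

## 2. Outline of the convergence analysis.

**2.1. Review.** The GMRES residual $r^{(m)}$ minimizes $\|p(A)r^{(0)}\|$ over all $p\in\mathbb P_m$ with $p(0)=1$. If $A=U\Lambda U^{-1}$ is diagonalizable with spectrum in $K$, then

$$\|r^{(m)}\|\le \kappa(U)\,E_m(K,0)\,\|r^{(0)}\|, \tag{2.1}$$

where $\kappa(U)=\|U\|\|U^{-1}\|$ can be taken equal to 1 for normal $A$.

For Arnoldi's method, let $v=\sum_j\alpha_ju_j$ be the expansion of the initial vector in unit eigenvectors, with $\alpha_1\ne0$. If $\lambda_j\in K$ for $j\neq1$, then [15]

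$$\operatorname{dist}\big(u_1,\mathcal K_{m+1}(A,v)\big)\le \xi_1E_m(K,\lambda_1),\qquad \xi_1=\sum_{j\ne1}|\alpha_j/\alpha_1| . \tag{2.2}$$

**2.2. Analysis based on optimization theory.** Let $K$ be infinite, so that $E=E_m(K,a)>0$, and let $p^*$ be optimal in (1.1). By the characterization theorem [14], [2, Theorem 4.1], there are distinct points $z_1,\dots,z_r\in K$, $r\le2m+1$, and weights $\beta_j>0$ of sum one such that

$$|p^*(z_j)|=E,\qquad \sum_j\beta_j\overline{p^*(z_j)}\,q(z_j)=0\quad\text{for all } q\in\mathbb P_m\text{ with }q(a)=0. \tag{2.3}$$

These are the KKT conditions of [2]. For $a=0$, they show that GMRES applied to $\operatorname{diag}(z_j)$ with $r^{(0)}=(\sqrt{\beta_j})_j$ gives $\|r^{(m)}\|=E$. We use them in the following form.

**Lemma 2.1.** *If $K$ is infinite, there is a rational function*

$$f(z)=\sum_{j=1}^r\frac{\sigma_j}{z-z_j}-\frac1{z-a},\qquad z_j\in K,$$

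*such that $f(z)=O(z^{-m-2})$ at infinity and $S:=\sum_j|\sigma_j|=1/E_m(K,a)\ge1$.*

*Proof.* Set $\sigma_j=\beta_j\overline{p^*(z_j)}/E^2$. Applying (2.3) to $q=p-p(a)p^*$ gives $\sum_j\sigma_jp(z_j)=p(a)$ for all $p\in\mathbb P_m$. Hence the first $m+1$ coefficients of $f$ at infinity vanish. Finally $E\le1$, since $p=1$ is admissible. □

**2.3. Analysis based on function theory.** Let $\mathcal H_m(K)$ be the class of functions $F$ holomorphic in $\Omega$ such that $F(z)=O(z^m)$ at infinity and $\limsup|F|\le1$ at every point of $\partial\Omega$. Define

$$H_m(K,a)=\Big(\sup_{F\in\mathcal H_m(K)}|F(a)|\Big)^{-1}.$$

The class contains every $p\in\mathbb P_m$ with $|p|\le1$ on $K$, so $H_m\le E_m$. The value $H_m$ is unchanged by conformal maps of $\Omega$ that fix infinity, when $a$ is replaced by its image.

Let $g(z,x)$ be the Green function of $\Omega\cup\{\infty\}$, and put $g(z)=g(z,\infty)$. We need the following classical result.

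**Theorem 2.2** (Widom [17, §5]). *Let $K$ be a union of $\ell$ disjoint closed Jordan domains with analytic boundaries. The supremum defining $H_m(K,a)$ is attained by a function $F$ with*

$$\log|F|=mg-\sum_{j=1}^q g(\cdot,x_j),\qquad q\le\ell-1,\quad x_j\in\Omega\cup\{\infty\}.$$

Widom states this for bounded multivalued functions with a prescribed character. One applies it to $Fe^{-m(g+i\tilde g)}$, where $\tilde g$ is conjugate to $g$, after a Möbius map sending $a$ to infinity.

Let $\omega_i$ be the harmonic measure of the $i$th boundary curve. Since $F$ must be single valued, Theorem 2.2 gives

$$H_m(K,a)=\exp\Big(-mg(a)+\min\sum_{j=1}^q g(a,x_j)\Big). \tag{2.4}$$

The minimum is over $q\le\ell-1$ points such that $\sum_j\omega_i(x_j)\equiv m\,\omega_i(\infty)\pmod 1$ for all $i$. The size of this problem does not depend on $m$.

We call $(K,F)$ a *reduced pair with $L$ components* if $K$ is a union of $L$ disjoint closed Jordan domains with analytic boundaries, $F\in\mathcal H_m(K)$, and $|F|>1$ in $\Omega$.

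**Lemma 2.3.** *Let $K$ be any compact set, let $F\in\mathcal H_m(K)$, and let $1<\lambda<|F(a)|$, where $\lambda$ is not the modulus of a critical value of $F$. Put*

$$K'=\mathbb C\setminus\{z\in\Omega:|F(z)|>\lambda\}.$$

*Then $K\subset K'$, $a\notin K'$, and $(K',F/\lambda)$ is a reduced pair with at most $m$ components. A component of $K'$ that does not meet $K$ lies in $\Omega$ and contains a zero of $F$.*

*Proof.* By the maximum principle, $F$ has a pole of order $d$ at infinity, with $1\le d\le m$, and $\{|F|>\lambda\}$ has no bounded component. This set is therefore connected. Its boundary is a compact regular level set in $\Omega$, hence a finite union of disjoint analytic Jordan curves. The argument of $F$ increases by at least $2\pi$ along each curve and by $2\pi d$ in total, so there are at most $d$ curves.

A component of $K'$ that misses $K$ is connected and has its boundary in $\Omega$, so it lies in $\Omega$. It contains a zero of $F$ by the argument principle. □

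## 3. Estimates on level curves.

**3.1. General context.** In this section $(K,F)$ is a reduced pair with $L$ components, and $f$ and $S$ are given by Lemma 2.1. Our aim is to bound $|F(a)|$ by $CS\log(1+L)$. Since $S\ge1$, we may assume that $|F(a)|>e^3$.

Put $\varphi=\log|F|$ in $\Omega$ and $\varphi=0$ on $K$. This function is continuous and subharmonic in $\mathbb C$, and $|\nabla\varphi|=|F'/F|$ in $\Omega$. For a regular value $s>0$, define

$$D_s=\{\varphi<s\},\qquad \Gamma_s=\partial D_s,\qquad d\nu_s=\frac{1}{2\pi}|\nabla\varphi|\,|dz|\ \text{ on }\Gamma_s,\qquad I(s)=\frac1{2\pi}\int_{\Gamma_s}|f|\,|dz| .$$

By the maximum and minimum principles, the components of $D_s$ are Jordan domains with analytic boundaries, and each of them meets $K$. We have $\Delta\max(\varphi,s)=2\pi\nu_s$. If $d$ is the order of the pole of $F$, then $\nu_s/d$ is the harmonic measure at infinity of the exterior of $\Gamma_s$.

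The function $R=Ff$ is $O(z^{-2})$ at infinity. Its only pole in $\Omega$ is $a$, with residue $-F(a)$. Therefore

$$\frac1{2\pi i}\int_{\Gamma_s}R\,dz=\begin{cases}F(a),& s<\varphi(a),\\ 0,& s>\varphi(a).\end{cases} \tag{3.1}$$

The map $F$ is proper from $\Omega\cup\{\infty\}$ onto the exterior of the unit disc. By the Riemann–Hurwitz formula, $F'$ has $L-1$ zeros in $\Omega$. Let $\mathcal C$ be the list of these zeros, with multiplicity, together with $a$. It has $L$ entries.

Put $\delta=1/(4L)$, and call a level $s$ *admissible* if $|s-\varphi(c)|\ge\delta$ for all $c\in\mathcal C$. Every interval of length one contains an admissible level. We fix admissible levels $t\in[1,2]$ and $T\ge4$.

**Lemma 3.1.** *Let $s\in\{t,T\}$ and $z\in\Gamma_s$, and let $V$ be the component of $\{|\varphi-s|<\delta\}$ containing $z$. Then $V$ contains the open disc with centre $z$ and radius $\delta/(4|\nabla\varphi(z)|)$. Moreover, every positive harmonic function $u$ on $V$ satisfies*

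$$|\nabla u(z)|\le 2\delta^{-1}u(z)\,|\nabla\varphi(z)|.$$

*Proof.* On $V$, the map $F$ is an unbranched covering of an annulus. Hence there is a holomorphic map $\chi:\{|w|<\delta\}\to V$ with $\chi(0)=z$ and $F(\chi(w))=F(z)e^w$. It is injective because $\delta<\pi$, and $|\chi'(0)|=1/|\nabla\varphi(z)|$. Apply Koebe's one-quarter theorem to $\chi$ and Harnack's gradient inequality to $u\circ\chi$. □

**3.2. Estimates inside $\Gamma_T$.** Let $U$ be a component of $D_T$, and let $b\in U$ be either a point of $K$ or the point $a$. Let $\zeta$ map $U$ conformally onto the unit disc with $\zeta(b)=0$. It extends analytically across $\partial U$.

An *elementary form with centre $b$* is a differential $\eta=k\,d\zeta/\zeta$, where $k$ is holomorphic near $\overline U$. We extend it by zero to the other components of $D_T$, and set

$$\|\eta\|=\frac1{2\pi}\int_{\partial U}|k|\,|d\zeta| .$$

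We also introduce the continuous function

$$\widetilde F=F-e^{2t}/\overline F=\big(1-e^{2(t-\varphi)}\big)F\ \text{ on }\{\varphi\ge t\},\qquad \widetilde F=0\ \text{ on }D_t .$$

The proof of the next lemma uses two known devices: Uchiyama's form of the Carleson embedding [12], and the use of Green's formula in Wolff's proof of the corona theorem [8].

**Lemma 3.2.** *Every elementary form satisfies*

$$\frac1{2\pi}\int_{\Gamma_t}|\eta|\le CLT\|\eta\|, \tag{3.2}$$

$$\Big|\frac1{2\pi i}\int_{\Gamma_T}\widetilde F\eta-k(b)\widetilde F(b)\Big|\le CT\|\eta\|. \tag{3.3}$$

*Proof.* We may assume $k\not\equiv0$. Put $G=\log(1/|\zeta|)$. Green's formula reads

$$\frac1{2\pi}\int_{\partial U}v\,|d\zeta|-v(b)=\frac1{2\pi}\int_UG\,\Delta v. \tag{3.4}$$

Taking $v=|k|$ gives

$$\int_UG\,\frac{|k'|^2}{|k|}\,dA\le2\pi\|\eta\|. \tag{3.5}$$

Next, for a regular value $s\in(0,T)$, take $v=|k|\exp(\max(\varphi,s)/T)$. This function is subharmonic and satisfies $|k|\le v\le e|k|$. Its normal derivative jumps by $v|\nabla\varphi|/T$ across $\Gamma_s$, so $\Delta v\ge2\pi|k|\nu_s/T$. It follows that

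$$\int_UG|k|\,d\nu_s\le eT\|\eta\|. \tag{3.6}$$

The centre $b$ does not belong to $\{|\varphi-t|<\delta\}$, so Lemma 3.1 applies to $G$ on $\Gamma_t\cap U$. Since $|\eta|=|k||\nabla G||dz|$, the left side of (3.2) is at most $2\delta^{-1}\int_UG|k|\,d\nu_t$. Thus (3.2) follows from (3.6).

For (3.3), note that $\widetilde F$ is harmonic off $\Gamma_t$, and that its normal derivative jumps by $2F|\nabla\varphi|$ across $\Gamma_t$. Hence $\Delta\widetilde F=4\pi F\nu_t$. Also $|\bar\partial\widetilde F|=e^{2t-\varphi}|\nabla\varphi|$ where $\varphi>t$, and $\bar\partial \widetilde F=0$ in $D_t$.

Apply (3.4) to $v=k\widetilde F$, for which $\Delta v=k\Delta\widetilde F+4k'\bar\partial\widetilde F$. The expression inside the modulus in (3.3) equals

$$2\int_UGkF\,d\nu_t+\frac2\pi\int_UGk'\,\bar\partial\widetilde F\,dA .$$

By (3.6), the first term has modulus at most $2e^{t+1}T\|\eta\|$. For the second, the coarea formula and (3.6) give

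$$\int_UG|k|\,|\bar\partial\widetilde F|^2dA=2\pi\int_t^Te^{4t-2s}\int_UG|k|\,d\nu_s\,ds\le CT\|\eta\|.$$

By (3.5) and the Cauchy–Schwarz inequality, the second term is at most $C\sqrt T\|\eta\|$. □

The constant in (3.3) does not depend on $L$. This is the reason why the final loss is only logarithmic.

**Lemma 3.3.** *We have*

$$I(t)\le CLT\,\big(S+I(T)\big),\qquad |F(a)|\le CT\,\big(S+I(T)\big). \tag{3.7}$$

*Proof.* For each pole $b$ of $f$ in $D_T$, subtract from $f\,dz$ the elementary form with centre $b$ for which $k$ is the constant $\operatorname{Res}_bf$. These forms have total norm at most $S+1\le2S$.

The remainder is holomorphic near the closure of each component $U$ of $D_T$. It is therefore an elementary form on $U$, with its centre at any chosen point of $K\cap U$. We have thus written $f\,dz$ as a sum of elementary forms of total norm at most $I(T)+4S$. Summing (3.2) gives the first inequality.

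Now sum (3.3). The function $\widetilde F$ vanishes at all centres in $K$. The centre $a$ occurs exactly when $\varphi(a)<T$, and then $k=-1$. Since $\widetilde F=(1-e^{2(t-T)})F$ on $\Gamma_T$, formula (3.1) shows that the expressions inside the modulus add up to

$$\big(1-e^{2(t-T)}\big)F(a)\quad\text{if }\varphi(a)>T,\qquad\qquad \widetilde F(a)\quad\text{if }\varphi(a)<T.$$

Both numbers have modulus at least $(1-e^{-2})|F(a)|$, because $T\geq t+1$ and $\varphi(a)\ge t+1$. □

**3.3. Estimate outside $\Gamma_t$.** We now use the decay of $f$ at infinity. The difficulty comes from the critical points, and we show that they affect only a small part of $\Gamma_T$.

**Lemma 3.4.** *We have $I(T)\le CL^2Te^{-T}I(t)$.*

*Proof.* Put $J=\frac1{2\pi}\int_{\Gamma_t}|R||dz|=e^tI(t)$. By (3.1), $|F(a)|\le J$. Outside $\Gamma_t$, Cauchy's formula gives

$$R(z)=-\frac{F(a)}{z-a}+\frac1{2\pi i}\int_{\Gamma_t}\frac{R(\xi)}{z-\xi}\,d\xi .$$

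For $z\in\Gamma_T$, the disc of Lemma 3.1 misses both $\Gamma_t$ and $a$. Consequently

$$|R|/|\nabla\varphi|\le 8J/\delta=32LJ\quad\text{on }\Gamma_T. \tag{3.8}$$

Let $G_t$ be the Green function of $\Omega_t=\{\varphi>t\}\cup\{\infty\}$, and put

$$B=\sum_{c\in\mathcal C,\ \varphi(c)>t}G_t(\cdot,c).$$

The function $RF/F'$ is holomorphic at infinity, and its poles in $\Omega_t$ belong to $\mathcal C$, with multiplicity. Therefore $v=|RF/F'|e^{-B}$ is subharmonic in $\Omega_t$ and continuous up to $\Gamma_t$.

Let $h$ be the harmonic function in $\Omega_t$ equal to $v$ on $\Gamma_t$. Then $v\le h$, and so

$$\int\frac{|R|}{|\nabla\varphi|}e^{-B}\,d\nu_T\le\int h\,d\nu_T=d\cdot h(\infty)=\int v\,d\nu_t=J. \tag{3.9}$$

The function $\min(\varphi,T)-t$ vanishes on $\Gamma_t$ and has Laplacian $-2\pi\nu_T$ in $\Omega_t$. It is thus the Green potential of $\nu_T$, and $\int G_t(\cdot,c)\,d\nu_T\le T$ for each $c$. Hence $\int B\,d\nu_T\le LT$, and in particular $\nu_T(\{B>1\})\le LT$.

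Using (3.9) where $B\le1$ and (3.8) where $B>1$, we obtain

$$e^TI(T)=\int\frac{|R|}{|\nabla\varphi|}\,d\nu_T\le(e+32L^2T)\,J. \qquad □$$

**Proposition 3.5.** *For a reduced pair $(K,F)$ with $L$ components and any $a\in\Omega$,*

$$|F(a)|\,E_m(K,a)\le C\log(1+L).$$

*Proof.* The case $|F(a)|\le e^3$ is immediate. Otherwise, Lemmas 3.3 and 3.4 give

$$I(T)\le C_1L^3T^2e^{-T}\big(S+I(T)\big).$$

Choose an admissible level $T\in[T_0,T_0+1]$, where $T_0=C_2\log(1+L)$. For a sufficiently large absolute constant $C_2$, we have $T\ge4$ and $C_1L^3T^2e^{-T}\le1/2$. Then $I(T)\le S$. The second inequality in (3.7) gives $|F(a)|\le CTS$, and $S=1/E_m(K,a)$. □

## 4. Systems of point charges.

We now prepare the examples showing that some loss is unavoidable. A *system* consists of:

1. finitely many disjoint closed discs $\Delta_i$, with radii $r_i$ and *heights* $h_i>0$;
2. finitely many disjoint closed discs $B_j$, each in the interior of some $\Delta_i$, with centres $b_j$ and *charges* $\alpha_j>0$.

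Its *field* is $\Phi(z)=\sum_j\alpha_j/(z-b_j)$, and we require that

$$|\Phi|<h_i\ \text{ on }\partial B_j\quad\text{whenever }B_j\subset\Delta_i. \tag{4.1}$$

The *total charge* is $\alpha=\sum_j\alpha_j$, and the *cost* is $\gamma=\sum_ih_ir_i$. Multiplying all charges and heights by the same positive number gives another system.

**Lemma 4.1.** *There are systems for which $\gamma/\alpha$ is arbitrarily small.*

*Proof.* Choose finitely many disjoint closed discs $B_j$ in the open unit disc, with centres $b_j$ and radii $\rho_j$, such that $Y=\frac12\sum_j\rho_j$ is as large as we please. Put $\alpha_j=\rho_j/2$ and $\Phi_0=\sum_j\alpha_j/(z-b_j)$.

By Runge's theorem, there is a polynomial $P=\sum_kc_kz^k$ such that

$$\Big|P(z)+\sum_{i\ne j}\frac{\alpha_i}{z-b_i}\Big|<\frac14\quad\text{on }B_j,\text{ for every }j.$$

Then $|\Phi_0+P|<3/4$ on every $\partial B_j$.

On the circle $\xi=2e^{i\theta}$, consider the measure

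$$d\mu=\Big(M-2\operatorname{Re}\sum_kc_k\xi^{k+1}\Big)\frac{d\theta}{2\pi}.$$

Fix $M$ so large that the density is positive. The mass of $\mu$ is $M$. Expanding in powers of $z$ shows that $\int d\mu(\xi)/(z-\xi)=P(z)$ for $|z|<2$. Passing to Riemann sums, we find distinct points $\xi_i$ on this circle and weights $\mu_i>0$ of sum $M$ such that

$$\Big|\Phi_0(z)+\sum_i\frac{\mu_i}{z-\xi_i}\Big|<1\quad\text{on every }\partial B_j. \tag{4.2}$$

These data are now fixed.

Suppose that we have a system with total charge 1, cost $\gamma$ and field $\Phi$. For each $i$, make a copy of it by the map $z\mapsto\xi_i+\varepsilon z$, multiplying its charges by $\mu_i$ and its heights by $\mu_i/\varepsilon$. This copy has total charge $\mu_i$, cost $\mu_i\gamma$, and field

$$\mu_i\varepsilon^{-1}\Phi\big((z-\xi_i)/\varepsilon\big).$$

To these copies add the closed unit disc with height 1, containing the discs $B_j$ with charges $\alpha_j$.

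For small $\varepsilon$ the result is a system. Indeed, the field of the $i$th copy tends to $\mu_i/(z-\xi_i)$ locally uniformly away from $\xi_i$. Hence (4.1) holds in the unit disc by (4.2). Within a copy, its own field satisfies (4.1) with a margin proportional to $1/\varepsilon$, while all other fields remain bounded.

The new system has total charge $M+Y$ and cost $M\gamma+1$. After normalizing the total charge to 1, we have replaced $\gamma$ by

$$\frac{M\gamma+1}{M+Y}.$$

Start from any system, for example two concentric discs with a large height, and iterate. The normalized costs converge to $1/Y$. □

**Lemma 4.2.** *For every system there is a polynomial $Q$ of degree at least 2, with simple zeros lying outside the discs $B_j$, such that*

$$|\Phi Q|<1\ \text{ on every }\partial B_j,\qquad \sum_{Q(z)=0}\frac1{|Q'(z)|}<2\gamma. \tag{4.3}$$

*Proof.* Let $o_i$ be the centre of $\Delta_i$. Enlarge the discs $\Delta_i$ slightly to disjoint concentric closed discs $\Delta_i'$. By Runge's theorem and Cauchy's estimates, there is a polynomial $W$ so close to $(z-o_i)/r_i$ on each $\Delta_i'$ that:

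- $|W|<1$ on the discs $B_j$, and $|W|>1$ on the circles $\partial\Delta_i'$;
- the part of $\Gamma=\{|W|=1\}$ in $\Delta_i'$ has length less than $3\pi r_i$.

After multiplying $W$ by a constant close to 1, we may also assume that $W'\ne0$ on $\Gamma$.

The compact set $X=\{|W|\le1\}$ has connected complement and misses the circles $\partial\Delta_i'$. Consider the locally constant function equal to $1/h_i$ on $X\cap\Delta_i'$ and to a large constant on the rest of $X$. Approximating it by Runge's theorem, we obtain a polynomial $Q_0$ without zeros on $X$ such that

$$|\Phi Q_0|<1\ \text{ on every }\partial B_j,\qquad \frac1{2\pi}\int_\Gamma\frac{|dz|}{|Q_0|}<2\gamma.$$

Adding a small constant, we may assume that the zeros of $Q_0$ are simple.

Let $Q_N=Q_0(1-W^N)$. Its zeros are simple and lie outside the discs $B_j$, and $Q_N\to Q_0$ uniformly on these discs as $N\to\infty$. At each zero of $Q_0$ we have $|W|>1$, so $|Q_N'|\to\infty$ there.

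The remaining zeros lie on $\Gamma$ and are equally spaced in $\arg W$, with spacing $2\pi/N$. Their contribution to the sum in (4.3) is the Riemann sum

$$\sum_{W(z)^N=1}\frac1{N|W'(z)||Q_0(z)|}\ \longrightarrow\ \frac1{2\pi}\int_\Gamma\frac{|dz|}{|Q_0|}.$$

Take $Q=Q_N$ with $N$ large. □

## 5. Main results.

**5.1. Comparison of the two problems.**

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $K\subset\mathbb C$ be a nonempty compact set with $\ell\le\infty$ components, let $a$ lie in the unbounded component of its complement, and let $m\ge1$. Then*

$$H_m(K,a)\le E_m(K,a)\le C\log\big(1+\min\{m,\ell\}\big)\,H_m(K,a).$$

*Proof.* The first inequality was noted in Section 2.3. For the second, we bound $|F(a)|E_m(K,a)$ for every $F\in\mathcal H_m(K)$. Since $E_m\le1$, we may assume that $|F(a)|>2$.

Apply Lemma 2.3 with $\lambda<5/4$. Since $E_m(K,a)\le E_m(K',a)$, Proposition 3.5 gives

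$$|F(a)|E_m(K,a)\le C\log(1+m).$$

Now suppose that $\ell<\infty$. Let $K_1$ be the union of those components of $K'$ that meet $K$. There are at most $\ell$ of them. The discarded components lie in $\Omega$, so $F/\lambda\in\mathcal H_m(K_1)$.

By Theorem 2.2, there is $F_1\in\mathcal H_m(K_1)$ with at most $\ell-1$ zeros and with $|F_1(a)|\ge|F(a)|/\lambda>8/5$. Apply Lemma 2.3 to $K_1$ and $F_1$, again with a level below $5/4$. Every component of the resulting set meets $K_1$ or contains a zero of $F_1$, so there are at most $2\ell-1$ components. This set contains $K$, and Proposition 3.5 gives

$$|F(a)|E_m(K,a)\le C\log(2\ell)\le 2C\log(1+\ell). \qquad □$$

**Theorem 5.2.** *For every $Y>0$, there are an integer $m$ and a finite union $K$ of disjoint closed discs, with $0\notin K$, such that*

$$E_m(K,0)>Y\,H_m(K,0).$$

*Proof.* By Lemma 4.1, choose a system with $\alpha>2\gamma Y$. Let $Q$ be given by Lemma 4.2, with zeros $z_0,\dots,z_m$. The rational function $F=\Phi Q$ has a pole of order $m$ at infinity. Its other poles are the centres of the discs $B_j$.

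Let $K$ consist of the discs $B_j$ and of small disjoint closed discs about the points $z_k$ on which $|F|\le1$. Then $F\in\mathcal H_m(K)$ by (4.3).

If $p\in\mathbb P_m$ and $|p|\le1$ on $K$, Lagrange interpolation at the points $z_k$ gives

$$|p(a)|\le|Q(a)|\sum_{k=0}^m\frac1{|a-z_k||Q'(z_k)|}.$$

Consequently

$$\frac{E_m(K,a)}{H_m(K,a)}\ge|F(a)|E_m(K,a)\ge|\Phi(a)|\Big(\sum_k\frac1{|a-z_k||Q'(z_k)|}\Big)^{-1}. \tag{5.1}$$

As $a\to\infty$, the right side tends to $\alpha/\sum_k|Q'(z_k)|^{-1}$, which exceeds $Y$. Fix a sufficiently large $a$ and translate it to the origin. □

**Corollary 5.3.** *Let $\psi$ map $\Omega$ conformally onto the unbounded component of $\mathbb C\setminus\widehat K$, where $\widehat K$ is compact and $\psi(\infty)=\infty$. Then*

$$E_m(K,a)\le C\log\big(1+\min\{m,\ell\}\big)\,E_m(\widehat K,\psi(a)),$$

*where $\ell$ is the number of components of $K$. The factor cannot be replaced by an absolute constant.*

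*Proof.* The inequality follows from Theorem 5.1 and the conformal invariance of $H_m$.

For the last assertion, take $K$, $F$ and a large $a$ from the proof of Theorem 5.2. Form $K'$ by Lemma 2.3 with $\lambda<2$. By Walsh's theorem [16], there is a conformal map $\psi$, fixing infinity, from the exterior of $K'$ onto a domain

$$\Big\{w:\ \prod_j|w-w_j|^{\tau_j}>\rho\Big\},\qquad \tau_j>0,\quad\sum_j\tau_j=1,$$

whose $j$th boundary curve surrounds $w_j$ and no other $w_i$. Let $\widehat K$ be the complement of this domain.

The Green functions of the two domains correspond under $\psi$. Comparing their fluxes shows that $m\tau_j$ is the winding number of $F$ along the $j$th curve, hence an integer. So $p(w)=\rho^{-m}\prod_j(w-w_j)^{m\tau_j}$ is a polynomial of degree $m$, with $|p|\le1$ on $\widehat K$ and $|p\circ\psi|=|F|/\lambda$.

Thus $E_m(\widehat K,\psi(a))\le2/|F(a)|$. On the other hand, (5.1) gives $E_m(K',a)\ge E_m(K,a)>Y/|F(a)|$. □

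**5.2. Application to GMRES and Arnoldi's method.** Combining Theorem 5.1 with (2.1)–(2.3) gives the following.

**Corollary 5.4.** *Let $K$ be an infinite compact set with $\ell\le\infty$ components, and put $\theta_m=C\log(1+\min\{m,\ell\})$.*

1. *GMRES case. Suppose that $0\in\Omega$. For every normal matrix with spectrum in $K$,*
$$\|r^{(m)}\|\le\theta_m\,H_m(K,0)\,\|r^{(0)}\|.$$
*For diagonalizable matrices, the bound is multiplied by $\kappa(U)$. For each $m$, there are a normal matrix of order at most $2m+1$ with spectrum in $K$ and an $r^{(0)}\neq0$ such that $\|r^{(m)}\|\ge H_m(K,0)\|r^{(0)}\|$.*

2. *Arnoldi's case. Under the assumptions of (2.2), with $\lambda_1\in\Omega$,*
$$\operatorname{dist}\big(u_1,\mathcal K_{m+1}(A,v)\big)\le\xi_1\,\theta_m\,H_m(K,\lambda_1).$$

For $\ell$ clusters with analytic boundaries, (2.4) therefore gives the worst-case residual at every step within a factor $C\log(1+\ell)$. This holds whatever the sizes, shapes and separations of the clusters.

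**Remark 5.5.** Let $K$ be infinite, and let $t_m(K)$ be the least maximum modulus on $K$ of a monic polynomial of degree $m$. Then $|a|^mE_m(K,a)\to t_m(K)$ as $a\to\infty$. Theorem 5.1 thus yields

$$t_m(K)\,\lim_{z\to\infty}|F(z)/z^m|\le\theta_m\qquad\text{for all }F\in\mathcal H_m(K).$$

If $K$ is connected, we may take for $F$ the $m$th power of the exterior Riemann map. We obtain

$$e^{-mg(a)}\le E_m(K,a)\le Ce^{-mg(a)},\qquad t_m(K)\le C\operatorname{cap}(K)^m,$$

where $\operatorname{cap}$ is the logarithmic capacity. So the case $\ell=1$ settles the question of Pommerenke mentioned in the Introduction.

## 6. Concluding remarks.

We have compared the min-max problem of GMRES and Arnoldi's method with a conformally invariant extremal problem. On every compact set and at every step, the two values agree up to a logarithm of the smaller of the degree and the number of components. They do not agree up to an absolute constant.

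The KKT conditions are essential to the upper bound. They replace the search for a good polynomial by an estimate for one rational function, whose integrals over two level curves control each other.

Two questions are not settled here. First, Theorems 5.1 and 5.2 show that the largest ratio $E_m/H_m$ in degree $m$ is unbounded and is $O(\log m)$, but we have not determined its exact order. Second, the sets in Theorem 5.2 depend on $Y$. We do not know whether the ratio can be unbounded in $m$ for a single set and a single normalization point.
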